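# Restarted Bayesian Online Change-point Detector with Conjugate Priors is First-order Optimal for One Parameter and Can Fail for Two

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the guarantees of the Restarted Bayesian Online Change-point Detector (R-BOCPD) of Alami, Maillard and Féraud extend beyond Bernoulli streams. We replace its Laplace predictor by the conjugate predictor of a regular exponential family, and we require false alarm control over an infinite horizon, uniformly in the unknown parameter. With one parameter, a single explicit tuning works for every family and every conjugate prior of a given strength. Its delay is first-order optimal for each fixed change that follows a long enough stationary period. With two parameters, we give two counterexamples, each holding for every conjugate prior. For the densities proportional to $|y|^\beta e^{\alpha y-y^2/2}$, every positive tuning has worst-case false alarm probability one. For a second family, whose observations are bounded, every tuning with false alarm probability below $1/4$ misses each fixed change forever, with probability tending to one as the change time grows.

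## 1. Introduction and related works

The Bayesian online change-point detector (Fearnhead & Liu, 2007; Adams & MacKay, 2007) is convenient because it applies to any model with a conjugate prior. Alami et al. (2020) turned it into a sequential test, R-BOCPD, and bounded its false alarm rate and its delay on Bernoulli streams. Alami et al. (2023) treated multinomial streams. Section 7 of the first paper leaves other families open, naming the Gaussian and Poisson ones, and expects that each will need its own analysis.

We show that no separate analysis is needed in dimension one, and that no general theorem exists in dimension two. Throughout, families are regular, priors are conjugate, and false alarms must be controlled for all values of the parameter at once.

- **One parameter.** One explicit tuning controls false alarms in every family (Theorem 2). For a fixed change after a long enough history, its delay has the optimal Kullback-Leibler constant (Theorem 3).
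- **Two parameters.** After one shape parameter is added to the Gaussian location family, no non-zero tuning is valid at any level below $1/2$ (Theorem 4).
- **Two parameters and bounded observations.** There is a family in which every tuning valid at a level below $1/4$ makes the detector blind to fixed, late changes (Theorem 5).

Other statistics are already known to perform well with unknown pre-change and post-change laws. Likelihood ratio methods are analyzed by Lai & Xing (2010), Maillard (2019) and Saux (2024, Section 3.5). Saha & Ramdas (2026) and Bhattacharyya & Ramdas (2026) obtain first-order optimal delays in very general models, using e-processes and conformal martingales. The rate in Theorem 3 is therefore known to be attainable. The new point is that the statistic of R-BOCPD attains it in every one-parameter family, with a tuning that does not depend on the family.

That statistic is a Bayes factor with a composite null. Such factors are calibrated on average over the prior, and need not be calibrated at each parameter (Grünwald et al., 2024). One might hope that a more cautious tuning always absorbs the discrepancy. Theorems 4 and 5 rule this out, even when the tuning depends on the family, the prior and both segment lengths. The role of the dimension is explained by the inequality of Popoviciu (1965), which holds for convex functions of one variable and can fail for several (Bencze et al., 2010). Our main tool, Lemma 1, is a counterpart of this inequality for integrals.

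Section 2 gives the setting and Section 3 the algorithm. Section 4 contains the guarantees and Section 5 the lower bounds. Section 6 discusses their scope. Complete proofs are given in the appendices.

## 2. Sequential change-point detection setting

We identify each observation with its sufficient statistic.

**Definition 1** (Regular exponential family). *Let $\nu$ be a probability measure on $\mathbb R^d$ that is not carried by an affine hyperplane. Let*
$$\Lambda(\theta)=\log\int e^{\langle\theta,x\rangle}\nu(dx),\qquad p_\theta(x)=e^{\langle\theta,x\rangle-\Lambda(\theta)}.$$
*The family of densities $(p_\theta)$ is regular if $\Theta=\{\Lambda<\infty\}$ is open.*

Let $\mathcal M$ be the interior of the convex hull of the support of $\nu$. In a regular family, $\nabla\Lambda$ is a diffeomorphism from $\Theta$ onto $\mathcal M$ (Brown, 1986). We write $\Lambda^*$ for the convex conjugate of $\Lambda$, and $\mathrm{KL}(\theta,\theta')=\mathbb E_\theta\log(p_\theta/p_{\theta'})$.

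**Notation.** We write $\mathbf x_{s:t}=(x_s,\dots,x_t)$ and count time from the last restart. Observations are independent. Under $\mathbb P_\theta$ they all have parameter $\theta$. Under $\mathbb P^{\,n}_{\theta_1,\theta_2}$ the first $n$ have parameter $\theta_1$ and the others have parameter $\theta_2$.

**Performance assessment.** Let $\widehat\tau$ be the time of the first alarm.

- The **false alarm rate** is $\sup_{\theta\in\Theta}\mathbb P_\theta\{\widehat\tau<\infty\}$.
- The **detection delay** is $\widehat\tau-n$ under $\mathbb P^{\,n}_{\theta_1,\theta_2}$.

The supremum is needed because the pre-change parameter is unknown. Theorem 2 of Alami et al. (2020) is uniform in the same way. Our benchmark for the delay is the following standard bound, obtained by the change-of-measure argument of Lai (1998).

**Theorem 1** (Known lower bound on the delay). *Fix $\theta_1\ne\theta_2$ and $\varepsilon\in(0,1)$. Let $L=\log(N/\delta)$ and $\mathfrak D=\lfloor(1-\varepsilon)L/\mathrm{KL}(\theta_2,\theta_1)\rfloor$. As $L\to\infty$, uniformly over detectors with false alarm rate at most $\delta$,*
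$$\frac1N\sum_{n=N}^{2N-1}\mathbb P^{\,n}_{\theta_1,\theta_2}\{n<\widehat\tau\le n+\mathfrak D\}\longrightarrow0.$$

## 3. The R-BOCPD algorithm with conjugate forecasters

**Definition 2** (Conjugate forecaster). *Given a strength $n_0>0$ and a center $x_0\in\mathcal M$, let*
$$\pi(\theta)=\frac{e^{n_0(\langle\theta,x_0\rangle-\Lambda(\theta))}}{Z_0},\qquad Q(\mathbf x_{s:t})=\int_\Theta\prod_{i=s}^tp_\theta(x_i)\,\pi(\theta)\,d\theta,$$
*where $Z_0$ normalizes $\pi$. The forecaster launched at time $s$ has cumulative loss $\widehat L_{s:t}=-\log Q(\mathbf x_{s:t})$.*

These priors are proper (Diaconis & Ylvisaker, 1979). For Bernoulli data, $n_0=2$ and $x_0=1/2$ give the Laplace predictor.

R-BOCPD restarts when a later forecaster outweighs the first one. By Equation (10) of Alami et al. (2020), its alarm time is
$$\widehat\tau=\min\{n+m:\ n,m\ge1,\ \eta_{n,m}B_{n,m}>1\},\qquad B_{n,m}=\frac{Q(\mathbf x_{1:n})\,Q(\mathbf x_{n+1:n+m})}{Q(\mathbf x_{1:n+m})}.\tag{1}$$
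Here $\eta_{n,m}$ is their hyper-parameter $\eta_{r,s,t}$, with $n=s-r$ and $m=t-s+1$.

**Definition 3** (Valid tuning). *A tuning is any deterministic array $\eta_{n,m}\ge0$. It is $\delta$-valid if the rule (1) has false alarm rate at most $\delta$.*

The original algorithm takes $\eta_{n,m}\in(0,1)$. Since we allow zeros, our lower bounds also cover burn-in periods, sliding windows and fixed grids of forecasters.

## 4. Performance guarantees for one parameter

### 4.1. Non-asymptotic analysis

For $\delta\in(0,1)$, define
$$\kappa_{n,m}=8+\frac{4\min(n,m)}{n_0},\qquad \lambda_{n,m}=\log\frac{16\,nm\log^2(en)\log^2(em)}{\delta},\qquad \eta^\star_{n,m}=\frac{e^{-\lambda_{n,m}}}{2\lambda_{n,m}\kappa_{n,m}}.$$
This tuning depends neither on the family nor on the center of the prior.

**Theorem 2** (False alarm rate). *In every regular exponential family with $d=1$, and for every conjugate prior of strength $n_0$, each tuning $\eta\le\eta^\star$ is $\delta$-valid.*

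**Theorem 3** (Detection delay). *In the setting of Theorem 2, take $\eta=\eta^\star$. Fix $\theta_1\ne\theta_2$ and $\varepsilon\in(0,1)$. There are $C,c>0$, depending only on the family, the prior, $\theta_1$, $\theta_2$ and $\varepsilon$, such that whenever $n\ge C\log(en/\delta)$,*
$$\mathbb P^{\,n}_{\theta_1,\theta_2}\left\{n<\widehat\tau\le n+\left\lceil\frac{(1+\varepsilon)\log(n/\delta)}{\mathrm{KL}(\theta_2,\theta_1)}\right\rceil\right\}\ge1-\delta-4\left(\frac\delta n\right)^c.$$

**Discussion about optimality.** Theorem 3 matches Theorem 1 in the coefficients of both $\log n$ and $\log(1/\delta)$. For Bernoulli streams it gives the Kullback-Leibler constant sought in Remark 4 of Alami et al. (2020). Note that it bounds the probability of a late alarm by $4(\delta/n)^c$, whereas their bound on that probability is $\delta$.

**Remark 1** (Bounded observations need no rounding). The proof of Theorem 2 uses the law of the data only through a Chernoff bound. It therefore covers independent $[0,1]$-valued observations with a common mean in $(0,1)$, inserted directly into the Bernoulli formulas. Indeed, their moment generating functions are dominated by the Bernoulli one.

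### 4.2. Sketch of proof for the guarantees

Alami et al. (2020) start from a closed form for $\widehat L_{s:t}$, which a general family does not have. We instead compare $B_{n,m}$ with the generalized likelihood ratio
$$G_{n,m}=\frac{\sup_\theta\prod_{i\le n}p_\theta(x_i)\ \cdot\ \sup_\theta\prod_{n<i\le n+m}p_\theta(x_i)}{\sup_\theta\prod_{i\le n+m}p_\theta(x_i)}.$$

**Lemma 1** (Family-free control of the weights). *Let $d=1$. For every sequence in the closure of $\mathcal M$ for which the two suprema in the numerator are finite,*
$$B_{n,m}\le\kappa_{n,m}\,G_{n,m}.$$

Each of the three losses in $B_{n,m}$ can be arbitrarily far from its maximum likelihood value when the data conflict with the prior. The lemma says that these discrepancies cannot combine in favor of a change, beyond the factor $\kappa_{n,m}$. Theorem 2 then follows by a union bound.

For the delay, a local estimate is enough. It is the classical Laplace approximation, as in Schwarz (1978).

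**Lemma 2** (Cumulative loss on compact sets). *In any dimension $d$, let $\mathcal C\subset\mathcal M$ be compact. There is a constant $C'$ such that every segment of length $k\ge1$ with empirical mean $\widehat\mu\in\mathcal C$ satisfies*
$$\left|\log Q-k\Lambda^*(\widehat\mu)+\tfrac d2\log k\right|\le C'.$$

**Remark 2** (Where the dimension enters). Describe the prior and the two segments by pairs $z_0,z_1,z_2$ of the form (weight, sum), and let $h(w,S)=w\Lambda^*(S/w)$. If every integral is replaced by the maximum of its integrand, the inequality $B\le G$ becomes
$$h(z_0+z_1)+h(z_0+z_2)+h(z_1+z_2)\le h(z_0)+h(z_1)+h(z_2)+h(z_0+z_1+z_2).$$
This is the weighted Popoviciu inequality for $\Lambda^*$. It motivates our results, but the proofs do not use it.

## 5. Lower bounds for two parameters

### 5.1. A smooth family with no valid tuning

Consider the densities on the real line proportional to
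$$|y|^\beta\,e^{\alpha y-y^2/2},\qquad \alpha\in\mathbb R,\quad\beta>-1.\tag{2}$$
They form a regular family with sufficient statistic $x=(y,\log|y|)$. The measure $\nu$ is the law of this statistic for a standard Gaussian $y$. The case $\beta=0$ is the Gaussian location family, which Theorem 2 covers.

**Theorem 4** (False alarms cannot be controlled). *Take the family (2) and any conjugate prior.*

*(i) If $\eta_{n,m}>0$ for at least one pair $(n,m)$, the false alarm rate is at least $1/2$.*

*(ii) If $\eta_{n,1}>0$ for all $n$, then $\sup_\theta\mathbb P_\theta\{\widehat\tau\le t\}\ge1-2^{1-t}$ for every $t\ge1$. In particular, the false alarm rate is $1$.*

### 5.2. A bounded family in which valid tunings are blind

The example above uses large observations. When the sufficient statistic is bounded, each $B_{n,m}$ is bounded, so positive valid tunings exist. We now show that all of them can be useless.

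For $j,k\ge1$, let
$$M_j=2^{2^j},\qquad u_k=2^{-k},\qquad e_k=2^{-5k},\qquad v_k=u_k-e_k.$$
Define the points *of index $k$* as $o_k=(u_k,0)$ and $l_k^\pm=(v_k,\pm1)$, and put
$$\nu(o_k)=\frac{e^{-M_{2k-1}}}{W},\qquad\nu(l_k^\pm)=\frac{e^{-M_{2k}}}{W},\tag{3}$$
where $W<1$ normalizes $\nu$. All these points lie in $[0,1]\times[-1,1]$. The family is regular, with $\Theta=\mathbb R^2$.

**Theorem 5** (Infinite delay). *Take the family (3), any conjugate prior and any $\delta<1/4$.*

*(i) There is $N_0$ such that every $\delta$-valid tuning satisfies $\eta_{n,m}\le e^{-(n+m)^2}$ whenever $n+m\ge N_0$.*

*(ii) For each $R>0$ there is $N_1$ such that, for every $\delta$-valid tuning, all $\|\theta_1\|,\|\theta_2\|\le R$ and all $n\ge N_1$,*
$$\mathbb P^{\,n}_{\theta_1,\theta_2}\{n<\widehat\tau<\infty\}\le e^{-n^2/2}.$$

### 5.3. Sketch of proof for the lower bounds

In both examples the stream is essentially a sequence of fair signs multiplied by a constant. The prior pulls the posterior toward parameters under which these signs are very surprising. Ordinary fluctuations of their sum then look like changes.

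Both proofs use the following bound.

**Lemma 3** (Upper bound on a forecaster's weight). *In any dimension $d$, consider a segment of length $k$ and sum $S$. For $\varepsilon\in(0,1)$, let $w_\varepsilon=k+(1-\varepsilon)n_0$ and $S_\varepsilon=S+(1-\varepsilon)n_0x_0$. Then*
$$\log Q\le d\log(1/\varepsilon)+\sup_\theta\{\langle\theta,S_\varepsilon\rangle-w_\varepsilon\Lambda(\theta)\}.$$

In the family (2), the parameter $(0,R^2)$ produces observations close to $\pm R$. The prior shrinks the average of $\log|y|$ by the factor $k/(k+n_0)$, so this statistic points to a magnitude far smaller than $R$. To leading order, the forecaster then behaves like a Gaussian forecaster with variance one.

**Lemma 4** (Cumulative loss in the smooth family). *In the family (2), fix a conjugate prior and signs $\sigma_1,\dots,\sigma_k\in\{-1,1\}$ with sum $\Sigma$. If $R\to\infty$ and $y_i/R\to\sigma_i$ for each $i$, then*
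$$\frac{\log Q(\mathbf x_{1:k})}{R^2}\longrightarrow\frac{\Sigma^2}{2(k+n_0)}.$$

The family (3) reproduces this effect at every time scale. Write $x_0=(a_0,b_0)$, and note that $a_0>0$ and $|b_0|<1$. For a large integer $N$, choose $k$ with $8^k\le N<8^{k+1}$, and let
$$M=M_{2k},\qquad\Delta=v_{k-1}-u_k,\qquad H=\frac{n_0(a_0-u_k)}\Delta,\qquad\psi(\Sigma)=\big(|\Sigma+n_0b_0|-H\big)^+.$$

**Lemma 5** (Cumulative loss in the bounded family). *In the family (3), fix a conjugate prior. Consider a segment of $j\le N$ points from $\{l_k^+,l_k^-\}$ whose signs sum to $\Sigma$. As $N\to\infty$, uniformly over such segments,*
$$\log Q\ge M\big(\psi(\Sigma)-o(1)\big).$$
*If $j=N$, then also $\log Q\le M\big(\psi(\Sigma)+o(1)\big)$.*

## 6. Extensions and scope

**Higher dimensions.** Theorems 4 and 5 extend to every $d>2$ by appending independent Bernoulli coordinates. The conjugate prior and $B_{n,m}$ then factorize. The additional factor lies between $e^{-C(n+m)}$ and $e^{C(n+m)}$, which affects neither proof.

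**The two families are not hard in themselves.** Replace the denominator of $B_{n,m}$ by the maximized likelihood, as in universal inference (Wasserman et al., 2020). The new statistic has expectation at most one under every $\mathbb P_\theta$. By Markov's inequality, the tuning $4e^{-\lambda_{n,m}}$ is then $\delta$-valid in every family. By Lemma 2, the logarithm of the statistic is at least $\log G_{n,m}-\frac d2\log(nm)-O(1)$ when the empirical means lie in a compact subset of $\mathcal M$. The proof of Theorem 3 then gives a delay $O(\log(n/\delta))$ for each fixed change. The obstruction therefore comes from the restart statistic.

**Some assumption on the prior is needed in dimension one.** Take $\mathcal N(\theta,1)$ data and the prior with mass $2^{-j}$ at $4^j$, for $j\ge1$. Let $\theta$ be the midpoint of the atoms $4^j$ and $4^{j+1}$, at distance $L_j=\frac32 4^j$ from both. For a segment of length $k$ with a fixed value of $S=\sum(x_i-\theta)$,
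$$\log\Big(Q\big/\prod p_\theta(x_i)\Big)=L_j|S|-kL_j^2/2+O(j).$$
Hence $\log B_{n,m}=L_j(|S_1|+|S_2|-|S_1+S_2|)+O(j)$. This tends to infinity when $S_1S_2<0$, so every non-zero tuning has false alarm rate at least $1/2$.

**Uniformity.** The parameters that cause the false alarms in Section 5 tend to infinity. We make no negative claim when the pre-change parameter is known to lie in a given compact set.

## 7. Conclusion and future work

With conjugate priors, R-BOCPD can be tuned to be uniformly valid and first-order optimal in every regular one-parameter exponential family. In every higher dimension the corresponding statement is false, even for bounded observations and arbitrary tunings. It remains open to characterize the multi-parameter families in which a useful tuning exists. Remark 2 suggests looking for an approximate Popoviciu inequality for $\Lambda^*$.

## A. Proof of Lemma 1

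**Two facts about convex functions.** Let $\phi:[0,\infty)\to[0,\infty]$ be convex and finite near $0$, with $\phi(0)=0$. Let $\ell=\int_0^\infty e^{-\phi}$.

**(F1)** For $K\ge1$, we have $\ell\le K\int_0^\infty e^{-K\phi}$.

This follows from $K\phi(u/K)\le\phi(u)$ and a change of variable.

**(F2)** Let $a,K>0$. If $T\le K/a$ and $T\le\int_0^\infty e^{au-\phi(u)}du$, then $T\le(K+1)\ell$.

If $a\ell\ge K/(K+1)$, the first hypothesis gives the claim. Otherwise, let $J(v)=\int_v^\infty e^{-\phi}$. Since $\phi$ is superadditive, $J(v)\le\ell e^{-\phi(v)}=-\ell J'(v)$ almost everywhere. Hence $J(v)\le\ell e^{-v/\ell}$, and
$$\int_0^\infty e^{au-\phi(u)}du=\ell+a\int_0^\infty e^{av}J(v)\,dv\le\frac{\ell}{1-a\ell}\le(K+1)\ell.$$

**Step 1: normalization.** Let $N=n+m$. Suppose first that the two segments have the same mean. Their likelihoods are then the powers $n/N$ and $m/N$ of the pooled likelihood, and Jensen's inequality gives $B_{n,m}\le1\le G_{n,m}$.

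Otherwise the pooled mean lies in $\mathcal M$, so it equals $\Lambda'(\widehat\theta)$ for some $\widehat\theta\in\Theta$. Let
$$D(u)=\Lambda(\widehat\theta+u)-\Lambda(\widehat\theta)-u\Lambda'(\widehat\theta).$$
This function is convex, non-negative and zero at $0$. Divide the two likelihoods and the prior by their values at $\widehat\theta$. As functions of $u=\theta-\widehat\theta$, they become
$$f=e^{-au-nD},\qquad g=e^{au-mD},\qquad q=e^{-cu-n_0D}$$
for some reals $a\ne0$ and $c$. Reflecting $u$ if necessary, we may assume $c\ge0$. Exchanging the segments if necessary, we may then assume $a>0$.

Let $\bar f,\bar g,\bar q\ge1$ be the suprema of these log-concave functions. Write $\int_-$ and $\int_+$ for integrals over $u<0$ and $u>0$. Put $Z=\int q$ and $I=\int fgq$. Then
$$G_{n,m}=\bar f\bar g,\qquad B_{n,m}=\frac{\int fq\int gq}{ZI}.$$
Splitting both integrals in the numerator at $0$ gives four terms.

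**Step 2: three of the four terms.** Let $\tilde f=\min(f,1)$ and $\tilde g=\min(g,1)$, so that $f\le\bar f\tilde f$ and $g\le\bar g\tilde g$. Both functions are non-decreasing on $u\le0$ and non-increasing on $u\ge0$. Chebyshev's association inequality on each half-line gives $\int_\pm\tilde fq\int_\pm\tilde gq\le Z\int_\pm fgq$. Therefore
$$\int_-fq\int_-gq+\int_+fq\int_+gq\le\bar f\bar g\,ZI.$$
Next, $a>0$ and Jensen's inequality give
$$\int_+fq\int_-gq\le\int e^{-nD}q\int e^{-mD}q\le ZI.$$
It remains to prove that
$$T:=\frac{\int_-fq\int_+gq}{\bar f\bar g\,Z}\le\Big(6+\frac{4\min(n,m)}{n_0}\Big)I.\tag{4}$$

**Step 3: the last term.** The mode $u_0$ of $q$ is non-positive. By log-concavity, $q(u)\le q(u_0+u)/\bar q$ for $u\ge0$. We also have $q(u)\le e^{-cu}$. Hence
$$\bar q\int_+q\le Z,\qquad c\int_+q\le1.\tag{5}$$
Eliminating $D'$ between the logarithmic derivatives gives, on the domain of $D$,
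$$a=\frac{g'}g-\frac m{n_0}\Big(\frac{q'}q+c\Big)=-\frac{f'}f+\frac n{n_0}\Big(\frac{q'}q+c\Big).\tag{6}$$
We will also use that the total increase and the total decrease of a non-negative unimodal function are each at most its supremum.

*Case 1: $N\le2n_0$.* We have $T\le\int_+q$. Apply (F1) to $\phi=cu+n_0D$ with $K=(N+n_0)/n_0\le3$. This gives $T\le3I$.

*Case 2: $N>2n_0$ and $m\le n$.* Multiply the first identity in (6) by $gq$ and integrate over $u>0$, where $q$ decreases from $1$. We obtain
$$a\int_+gq\le\bar g\,(1+m/n_0).$$
Since $\int_-fq\le\bar fZ$, it follows that $T\le(1+m/n_0)/a$. On the other hand, (5) gives
$$T\le\frac{\bar q\int_-f\cdot\int_+q}{Z}\le\int_-f=\int_0^\infty e^{av-nD(-v)}dv.$$
We apply (F2) and then (F1):
$$T\le\Big(2+\frac m{n_0}\Big)\int_-e^{-nD}\le\Big(2+\frac m{n_0}\Big)\frac{N+n_0}{n}\int_-e^{-(N+n_0)D}\le3\Big(2+\frac m{n_0}\Big)I.$$
The last step uses $n_0<n$, and $e^{-cu}\ge1$ for $u\le0$.

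*Case 3: $n<m$.* Multiply the second identity in (6) by $fq$ and integrate over $u<0$. We obtain
$$a\int_-fq\le\bar f\bar q+\frac n{n_0}\big(\bar f\bar q+c\bar fZ\big).$$
Multiplying by $\int_+gq\le\bar g\int_+q$ and using (5) gives $T\le(1+2n/n_0)/a$. We also have $T\le\int_+gq=\int_+e^{au-\phi}$, where $\phi=cu+(m+n_0)D$. We apply (F2), and then (F1) with $K=(N+n_0)/(m+n_0)\le2$:
$$T\le\Big(2+\frac{2n}{n_0}\Big)\int_+e^{-\phi}\le\Big(4+\frac{4n}{n_0}\Big)I.$$

Thus (4) holds in every case. ∎

## B. Proofs of Lemma 2 and Theorems 1 to 3

**Proof of Theorem 1.** Under $\mathbb P^{\,n}_{\theta_1,\theta_2}$, consider the log-likelihood ratio of the $\mathfrak D$ observations after the change. By the law of large numbers, it exceeds $(1-\varepsilon/2)L$ with a probability that is $o(1)$ and does not depend on $n$. Changing measure on the complementary event gives
$$\mathbb P^{\,n}_{\theta_1,\theta_2}\{n<\widehat\tau\le n+\mathfrak D\}\le e^{(1-\varepsilon/2)L}\,\mathbb P_{\theta_1}\{n<\widehat\tau\le n+\mathfrak D\}+o(1).$$
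The probabilities on the right sum over $n$ to at most $\mathfrak D\delta$. The average in the theorem is thus at most $\mathfrak De^{-\varepsilon L/2}+o(1)$. ∎

**Proof of Theorem 2.** Fix $\theta$, $n$ and $m$. Let $V_1$ and $V_2$ be the values of $\log\sup_{\theta'}\prod_i p_{\theta'}(x_i)/p_\theta(x_i)$ on the two segments. They are independent, and $G_{n,m}\le e^{V_1+V_2}$.

Each $V_i$ is the length of its segment times the Cramér transform of $p_\theta$ at the empirical mean. The two one-sided Chernoff bounds give $\mathbb P_\theta\{V_i>v\}\le2e^{-v}$. So $V_i$ is almost surely finite, and it is stochastically dominated by $\log2$ plus a standard exponential variable. For $b\ge\log4$, it follows that
$$\mathbb P_\theta\{G_{n,m}>e^b\}\le4(1+b-\log4)e^{-b}\le4be^{-b}.$$
Write $\lambda=\lambda_{n,m}$ and take $b=\lambda+\log(2\lambda)\le2\lambda$. By Lemma 1, $\eta_{n,m}B_{n,m}>1$ implies $G_{n,m}>e^b$. This event has probability at most $4e^{-\lambda}$. Finally,
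$$\sum_{n,m\ge1}4e^{-\lambda_{n,m}}=\frac\delta4\Big(\sum_{k\ge1}\frac1{k\log^2(ek)}\Big)^2\le\delta.\qquad∎$$

**Proof of Lemma 2.** Let $\widehat\theta=(\nabla\Lambda)^{-1}(\widehat\mu)$, which ranges over a compact subset of $\Theta$. With $D(u)=\Lambda(\widehat\theta+u)-\Lambda(\widehat\theta)-\langle u,\widehat\mu\rangle$,
$$Q=e^{k\Lambda^*(\widehat\mu)}\int e^{-kD(u)}\pi(\widehat\theta+u)\,du.$$
On a small ball of fixed radius around $0$, both $D(u)/\|u\|^2$ and $\pi(\widehat\theta+u)$ lie between two positive constants. This ball contributes a term of exact order $k^{-d/2}$. Outside it, convexity bounds $D$ below by a positive constant, so the contribution is exponentially small in $k$. All these constants are uniform over $\mathcal C$. ∎

**Proof of Theorem 3.** Let $K=\mathrm{KL}(\theta_2,\theta_1)$, $L=\log(n/\delta)$, $m=\lceil(1+\varepsilon)L/K\rceil$ and $\mu_i=\Lambda'(\theta_i)$. Write $kl$ for the divergence as a function of the means. Choose $\zeta>0$ so that the intervals $[\mu_i-2\zeta,\mu_i+2\zeta]$ lie in $\mathcal M$, and
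$$kl(a,b)\ge\frac K{1+\varepsilon/2}\quad\text{whenever }|a-\mu_2|\le\zeta\text{ and }|b-\mu_1|\le2\zeta.$$
By increasing $C$, the condition $n\ge C(1+L)$ makes $m/n$ as small and $L$ as large as we wish.

Let $\widehat\mu_1$, $\widehat\mu_2$ and $\widehat\mu$ be the means of the two segments and of their union. By Chernoff's bound, $|\widehat\mu_i-\mu_i|\le\zeta$ for $i=1,2$, except with probability at most $4e^{-c'm}\le4(\delta/n)^c$. On this event $|\widehat\mu-\mu_1|\le2\zeta$, and
$$\log G_{n,m}=n\,kl(\widehat\mu_1,\widehat\mu)+m\,kl(\widehat\mu_2,\widehat\mu)\ge\frac{1+\varepsilon}{1+\varepsilon/2}\,L.$$
Lemma 2 gives $\log B_{n,m}\ge\log G_{n,m}-\frac12\log m-3C'$. Moreover, $\log(1/\eta^\star_{n,m})=L+O(\log L)$. For $L$ large we therefore have $\eta^\star_{n,m}B_{n,m}>1$, and so $\widehat\tau\le n+m$. By Theorem 2, the event $\widehat\tau\le n$ has probability at most $\delta$. ∎

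## C. Proofs for the smooth family

**Proof of Lemma 3.** The function $\ell_0(\theta)=n_0(\langle\theta,x_0\rangle-\Lambda(\theta))$ is concave and vanishes at $0$. Hence $\varepsilon\ell_0(\theta)\le\ell_0(\varepsilon\theta)$, which gives $\int e^{\varepsilon\ell_0}\le\varepsilon^{-d}Z_0$. Now write
$$Q=Z_0^{-1}\int e^{\langle\theta,S_\varepsilon\rangle-w_\varepsilon\Lambda(\theta)}\,e^{\varepsilon\ell_0(\theta)}d\theta$$
and bound the first factor by its supremum. ∎

**Proof of Lemma 4.**

*Lower bound.* Let $w=k+n_0$ and $(a,b)=(S+n_0x_0)/w$. Then $a=R\Sigma/w+o(R)$, and $b>0$ for large $R$. For $\beta\in[0,1]$ and a standard Gaussian $\xi$,
$$\Lambda(\alpha,\beta)=\frac{\alpha^2}2+\log\mathbb E|\alpha+\xi|^\beta\le\frac{\alpha^2}2+\log(2+|\alpha|).$$
Restricting the integral that defines $Q$ to $[a,a+1]\times[0,1]$ gives
$$\log Q\ge w\Big(\frac{a^2-1}2-\log(3+|a|)\Big)-\log Z_0=\frac{R^2\Sigma^2}{2w}+o(R^2).$$

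*Upper bound.* Fix $\varepsilon\in(0,1)$, and now let $(a,b)=S_\varepsilon/w_\varepsilon$. Then
$$a=\frac{R\Sigma}{w_\varepsilon}+o(R),\qquad b=\frac k{w_\varepsilon}\log R+O(1).$$
Choose $\rho\in(k/w_\varepsilon,1)$. Let $Y\sim\mathcal N(a,R^{2\rho})$ and $b'=\mathbb E\log|Y|$. The density of $Y/R^\rho$ is at most $1$, so $b'\ge\rho\log R-2$. Jensen's inequality gives $b'\le\log(|a|+R^\rho)$. Thus $0\le b'-b=O(\log R)$ for large $R$.

The divergence of the law of $Y$ from $\mathcal N(0,1)$ is at most $(a^2+R^{2\rho})/2$. The Gibbs variational inequality therefore gives
$$\Lambda(\alpha,\beta)\ge\alpha a+\beta b'-\frac{a^2+R^{2\rho}}2.$$
Since $\beta>-1$, every parameter satisfies
$$\alpha a+\beta b-\Lambda(\alpha,\beta)\le\frac{a^2+R^{2\rho}}2+(b'-b)=\frac{a^2}2+o(R^2).$$
Lemma 3 yields $\limsup R^{-2}\log Q\le\Sigma^2/(2w_\varepsilon)$. Let $\varepsilon\to0$. ∎

**Proof of Theorem 4.** Take $\theta=(0,R^2)$. The signs of the $y_i$ are independent and fair. Each $y_i^2$ is chi-squared with $R^2+1$ degrees of freedom, so $|y_i|/R\to1$ in probability as $R\to\infty$.

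Fix $(n,m)$, and let $\Sigma_1$ and $\Sigma_2$ be the sums of the signs in the two segments. By Lemma 4,
$$\frac{2\log B_{n,m}}{R^2}-\left[\frac{\Sigma_1^2}{n+n_0}+\frac{\Sigma_2^2}{m+n_0}-\frac{(\Sigma_1+\Sigma_2)^2}{n+m+n_0}\right]\longrightarrow0$$
in probability. The bracket takes finitely many values. It is positive on the event
$$E_{n,m}=\{\Sigma_1\Sigma_2\le0,\ (\Sigma_1,\Sigma_2)\ne(0,0)\}.$$
So if $\eta_{n,m}>0$, the probability that $E_{n,m}$ occurs and $\widehat\tau>n+m$ tends to zero.

(i) Let $q_i=\mathbb P\{\Sigma_i=0\}$, which is at most $1/2$. Then
$$\mathbb P(E_{n,m})=\tfrac12+\tfrac12(q_1+q_2-3q_1q_2)\ge\tfrac12.$$

(ii) With probability $1-2^{1-t}$, the first $t$ signs are not all equal. If the first change of sign occurs at time $n+1\le t$, then $E_{n,1}$ holds. ∎

## D. Proofs for the bounded family

All limits in this appendix are taken as $N\to\infty$, with the prior fixed. We have $M_{2k-1}=\sqrt M$ and $M_{2k+1}=M^2$, and every fixed power of $N$ is $o(\sqrt M)$. Moreover,
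$$\Delta\sim2^{-k},\qquad\frac{Ne_k}\Delta\to0,\qquad H\to\infty,\qquad H=O(N^{1/3}),\qquad\nu\{\text{index}>k\}=O(e^{-M^2}).\tag{7}$$

Consider any segment of length $j$ and sum $S$, and let $\ell(\theta)=\langle\theta,S+n_0x_0\rangle-(j+n_0)\Lambda(\theta)$. The support of $\nu$ has diameter less than $3$, so $\|\nabla\ell\|\le3(j+n_0)$. Integrating over a unit disc gives
$$\log Q\ge\ell(\theta)-3(j+n_0)-\log Z_0\qquad\text{for every }\theta.\tag{8}$$

**Proof of Lemma 5.**

*Lower bound.* If $\psi(\Sigma)=0$, use (8) at $\theta=0$. Otherwise, let $\varsigma$ be the sign of $\Sigma+n_0b_0$ and let $M'=M/(1+e_k/\Delta)$. Take $\theta=M'(-1/\Delta,\varsigma)$. For $x=(u,y)$, put
$$\chi(x)=\langle\theta,x-o_k\rangle=M'\Big(\varsigma y-\frac{u-u_k}\Delta\Big).$$
For large $N$, this affine function satisfies:

- $\chi\le0$ at $o_k$ and at all points of index less than $k$;
- $\chi\le M$ at $l_k^\pm$;
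- $\chi\le3M$ at all points of index greater than $k$.

By (3) and (7), it follows that $\int e^\chi d\nu=O(1)$. Hence
$$\ell(\theta)=\sum_i\chi(x_i)+n_0\chi(x_0)-(j+n_0)\log\int e^\chi d\nu\ \ge\ M'\psi(\Sigma)-O(N).$$
Since $\psi(\Sigma)\le N+n_0$, (7) gives $M'\psi(\Sigma)=M(\psi(\Sigma)-o(1))$. We conclude by (8).

*Upper bound.* Let $j=N$ and apply Lemma 3 with $\varepsilon=1/N$. Put $n_1=(1-\varepsilon)n_0$ and
$$w=N+n_1,\qquad Y=\Sigma+n_1b_0,\qquad H'=\frac{n_1(a_0-u_k)-Ne_k}\Delta=H+o(1).$$
Then $S_\varepsilon=(wu_k+H'\Delta,\ Y)$. Define
$$p=\frac{(|Y|-H')^+}{1+e_k/\Delta},\qquad q=H'+\frac{pe_k}\Delta.$$
For large $N$, these numbers are non-negative and $p+q=\max(|Y|,H')\le w$.

Place mass $p$ on the pair $l_k^\pm$, mass $q$ on the pair $l_{k-1}^\pm$, and mass $w-p-q$ on $o_k$. The weighted sum of the first coordinates is
$$wu_k+q\Delta-pe_k=wu_k+H'\Delta.$$
Since $p+q\ge|Y|$, we can divide the masses within the pairs so that the weighted sum of the second coordinates is $Y$. The weighted sum of the points is then $S_\varepsilon$.

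Every atom $x$ satisfies $\langle\theta,x\rangle-\Lambda(\theta)\le\log(1/\nu(x))$. Summing this inequality against the masses gives
$$\sup_\theta\{\langle\theta,S_\varepsilon\rangle-w\Lambda(\theta)\}\le pM+w\sqrt M.$$
Finally, $p\le\psi(\Sigma)+o(1)$ and $w\sqrt M+2\log N=o(M)$. ∎

**Proof of Theorem 5.**

(i) Take $\theta=(-2M/e_k,0)$. Under this parameter, the probability of an atom $x=(u,y)$ is proportional to $\nu(x)e^{-2M(u-v_k)/e_k}$. For large $N$, these weights satisfy:

- the pair $l_k^\pm$ has total weight at least $e^{-M}$;
- the points with $u\ge u_k$ have total weight at most $e^{-2M}$;
- the points of index greater than $k$ have total weight $O(e^{2M/e_k-M^2})\le e^{-2M}$.

So with probability $1-o(1)$, the first $N$ observations all lie in $\{l_k^+,l_k^-\}$. Given this event, their signs are independent and fair.

Fix any split $n+m=N$. Let $\Sigma_1$ be the sum of the signs in the longer segment, and $\Sigma_2$ the sum in the other one. The function $\psi$ is the distance to an interval $[h_-,h_+]$ that contains $0$, with $|h_\pm|=O(N^{1/3})$. Consider the event
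$$E=\{\Sigma_1\ge h_++1,\ \Sigma_2\le-1\}\cup\{\Sigma_1\le h_--1,\ \Sigma_2\ge1\}.$$
The longer segment has length at least $N/2$. By the central limit theorem, each condition on $\Sigma_1$ has probability $1/2-o(1)$. Each condition on $\Sigma_2$ has probability at least $1/4$. Thus $E$ has probability at least $1/4-o(1)$, uniformly over splits.

We claim that on $E$,
$$\psi(\Sigma_1)+\psi(\Sigma_2)-\psi(\Sigma_1+\Sigma_2)\ge1.$$
Consider the first part of $E$, the other being symmetric. There $\psi(\Sigma_1)\ge1$. If $\Sigma_1+\Sigma_2\ge h_-$, then $\psi(\Sigma_1+\Sigma_2)\le\psi(\Sigma_1)-1$. Otherwise $\psi(\Sigma_1+\Sigma_2)\le\psi(\Sigma_2)$. The claim follows in both cases.

Lemma 5 now gives $\log B_{n,m}\ge M(1-o(1))>N^2$ with probability at least $1/4-o(1)$. For $N\ge N_0$ this probability exceeds $\delta$. A $\delta$-valid tuning must therefore have $\eta_{n,m}\le e^{-N^2}$.

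(ii) If $\|\theta\|\le R$, then $p_\theta\le e^{3R}$ on the support of $\nu$. Inequality (8) at $\theta=0$ gives $Q(\mathbf x_{1:N})\ge e^{-3(N+n_0)}/Z_0$. For each split $i+j=N$, the numerator of $B_{i,j}$ integrates to one against $\nu^{\otimes N}$. Hence, wherever the change occurs,
$$\mathbb E\,B_{i,j}\le Z_0\,e^{3RN+3(N+n_0)}.$$
For $n\ge N_0$, part (i), Markov's inequality and a union bound give
$$\mathbb P^{\,n}_{\theta_1,\theta_2}\{n<\widehat\tau<\infty\}\le\sum_{N>n}NZ_0\,e^{3RN+3(N+n_0)-N^2}.$$
This is at most $e^{-n^2/2}$ once $n$ is large enough. ∎
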